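# Tied Links in Queueing Bandits: A Sharp $\log^2 t/t$ Bound for Uniformly Consistent Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnasamy, Sen, Johari and Shakkottai studied a switch with unknown Bernoulli service rates, in which every queue has a strictly best server and these servers are distinct. They placed the optimal queue-regret between $1/t$ and $\log^3t/t$. We determine how far the upper bound can be lowered for a scheduler that is not promised this structure. We require cumulative regret $O(T^\alpha)$ against the best policy that knows the rates, uniformly on compact sets of stabilizable instances. Queues start empty, and each schedule is chosen before the current arrivals are seen.

Suppose that the optimal matching is unique, but some unused link is exactly as fast as the link assigned to the same queue. We prove that total queue-regret is then at least
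$$\bigl(3(1-\alpha)^3\,\Gamma-o(1)\bigr)\frac{\log^2t}{t}$$
for infinitely many $t$, where $\Gamma>0$ is the value of an explicit linear program. For each $\alpha\in(1/2,1)$, one algorithm meets the requirement and attains this constant at all large $t$. Without ties, the same algorithm has queue-regret $O(1/t)$. A single tie therefore raises the optimal cumulative regret from order $\log T$ to order $\log^3T$, although every wrong matching remains costly in every state.

## 1 Introduction

In a queueing bandit, a scheduler matches queues to servers while learning how fast each queue–server pair, or *link*, is. Its *queue-regret* at time $t$ is its expected backlog minus that of a genie who knows the rates.

Krishnasamy et al. (2016) analyzed this problem when each queue has a strictly best server and no two queues share one. They showed that consistent policies have queue-regret $\Omega(1/t)$ infinitely often. They also obtained $O(\log^3t/t)$ by forcing exploration at a rate of order $\log^2t/t$, and asked whether less exploration could close the gap.

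A scheduler that does not know the rates will seldom know that they have this structure. We therefore ask it to learn on every stabilizable instance, and study how small its regret can then be on instances that do have an optimal matching.

Consider two job classes and two servers. Class 1 is served equally well by both servers, while class 2 is served faster by server 2. Giving server 2 to class 2 is optimal, and swapping is a clear mistake in every state. One would expect this instance to be easy.

Now make server 2 faster for class 1 by a small amount $\delta$. A swap becomes worthwhile when queue 2 is empty and queue 1 holds order $1/\delta$ jobs. This happens with probability about $e^{-b/\delta}$, for a constant $b$. Over $T$ slots, an advantage as small as $\delta\asymp1/\log T$ is thus worth a power of $T$. Ruling it out takes order $\delta^{-2}\log T\asymp\log^3T$ samples. In the tied instance each sample has a fixed positive cost, and spreading that cost over time gives $\log^2t/t$.

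### 1.1 Contributions

The results concern a $U\times K$ switch, started empty, on instances with a unique optimal matching. A policy is *uniformly $\alpha$-consistent* if its cumulative regret is $O(T^\alpha)$ uniformly on compact sets of stabilizable instances.

**The lower bound:** If a link is tied, every uniformly $\alpha$-consistent policy has cumulative regret at least $((1-\alpha)^3\Gamma-o(1))\log^3T$. Even instance-by-instance consistency rules out queue-regret $O(1/t)$ (Theorem 2). For uniformly consistent policies, the order $\log^2t/t$ at which Krishnasamy et al. explore is therefore necessary at a tie.

**A matching algorithm:** For $\alpha\in(1/2,1)$, one uniformly $\alpha$-consistent algorithm attains the constant on every tied instance. It has queue-regret $O(1/t)$ on every instance without ties (Theorem 3).

**Near ties:** If the tie is broken by a gap $d$, uniformly consistent policies still have cumulative regret $\Omega(\log^3T)$ at large horizons up to $e^{1/d}$ (Theorem 4). This includes instances that satisfy the strictness assumption of Krishnasamy et al.

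## 2 Related Work

**Queueing bandits:** The model and the regret measure come from Krishnasamy et al. (2016). For a single queue, Stahlbuhk et al. (2021) and Lee and Kim (2026) obtain bounded cumulative regret by exploring when the queue is empty. Their timing conventions make such exploration free. We borrow the idea, but here a job may arrive after the schedule is fixed, so each exploration has a positive cost. Freund et al. (2023) study the transient cost of learning, and Bae and Lee (2026) obtain worst-case rates in a contextual model. Krishnasamy et al. (2018) measure regret against the $c\mu$ rule in parallel-server systems, whereas our benchmark is the optimal policy.

**Instance-dependent lower bounds:** We use the change-of-measure method of Lai and Robbins (1985). Its extensions to controlled Markov chains give bounds of order $\log T$, with a constant defined by an optimization problem (Graves and Lai 1997, Burnetas and Katehakis 1997, Boone and Maillard 2025). In finite communicating models, logarithmic regret is compatible with a worst-case $\tilde O(\sqrt T)$ guarantee (Jaksch et al. 2010). Our example shows that this compatibility fails for two unbounded queues.

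Hira et al. (2026) prove a super-logarithmic bound for rarely switching algorithms in Markovian bandits with hidden states. Like our Theorem 2(a), it ends by letting a perturbation tend to zero. We know of no earlier $\log^3T$ lower bound for queue-regret.

**Algorithms:** Following the solution of a lower-bound program, with a fallback when the data look atypical, is a known design for structured bandits (Lattimore and Szepesvári 2017). Our fallback uses optimism, as in Jaksch et al. (2010). It changes its rule only at the empty state, as in the Bayesian algorithm of Adler and Subramanian (2023). Its analysis uses the drift method of Hajek (1982) and the vanishing-discount method (Sennott 1989). The new ingredient is the exact exponential order of the loss from ignoring a slightly better link (Lemmas 8 and 10).

## 3 Problem Setting

### 3.1 A Two-Queue Example

Our running example has
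$$\lambda=\Bigl(\frac14,\frac14\Bigr),\qquad \mu=\begin{pmatrix}1/2&1/2+s\\ 1/4&1/2\end{pmatrix},\qquad |s|\le\frac14. \tag{1}$$
Rows are queues and columns are servers. For $s\le0$ the diagonal is the unique optimal matching, and at $s=0$ the link $(1,2)$ is tied. For $s>0$ both queues prefer server 2.

### 3.2 The General Model

There are $U$ queues and $K\ge\max\{U,2\}$ servers. Let $\mathcal M$ be the set of matchings, that is, injections $\kappa:[U]\to[K]$. We write $e\in\kappa$ if $e=(u,\kappa_u)$ for some $u$. An instance $\theta=(\lambda,\mu)$ consists of arrival probabilities $\lambda_u\in(0,1)$ and service probabilities $\mu_{uk}\in(0,1)$.

In slot $t$ the policy chooses $\kappa(t)\in\mathcal M$, using earlier observations and private randomness. It then observes independent variables $A_u(t)\sim\mathrm{Ber}(\lambda_u)$ and $S_u(t)\sim\mathrm{Ber}(\mu_{u\kappa_u(t)})$. The queues evolve as
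$$Q_u(t)=\bigl(Q_u(t-1)+A_u(t)-S_u(t)\bigr)^+,\qquad Q(0)=0.$$
These are the dynamics of Krishnasamy et al., with an empty start in place of their stationary one. Write $|q|=\sum_uq_u$, and let $T_e(t)$ count the uses of link $e$ before slot $t$. Logarithms are natural, and $\mathrm{KL}$ is the Bernoulli divergence.

The *slack* of $\theta$ is the maximum of $\min_u(\sum_\kappa p_\kappa\mu_{u\kappa_u}-\lambda_u)$ over distributions $p$ on $\mathcal M$. Let $\Theta$ be the open set of instances with positive slack.

Let $J_\theta(T)$ be the least value of $\sum_{t\le T}\mathbb E|Q(t)|$ over policies that know $\theta$. The cumulative regret is
$$R_\theta(T)=\sum_{t=1}^T\mathbb E_\theta|Q(t)|-J_\theta(T).$$

**Definition 1.** Let $\alpha\in(0,1)$. A policy is *$\alpha$-consistent on $\Theta$* if $R_\theta(T)=O(T^\alpha)$ for every $\theta\in\Theta$. It is *uniformly $\alpha$-consistent* if $\sup_{\theta\in\mathcal K}R_\theta(T)=O(T^\alpha)$ for every compact $\mathcal K\subset\Theta$.

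A matching is *optimal* if it gives every queue one of its fastest servers.

**Assumption 1.** The instance lies in $\Theta$ and has exactly one optimal matching, $\kappa^*$.

Under this assumption, always scheduling $\kappa^*$ attains $J_\theta(T)$ (Lemma 5). Let $Q^*$ be the resulting process, and put
$$\Psi_u(t)=\mathbb E[Q_u(t)-Q_u^*(t)],\qquad \Psi(t)=\sum_u\Psi_u(t).$$
Then $R_\theta(T)=\sum_{t\le T}\Psi(t)$.

A link $(u,k)\notin\kappa^*$ is *tied* if $\mu_{uk}=\mu_{u\kappa_u^*}$. Let $\mathcal T$ be the set of tied links. The instance is *strict* if $\mathcal T=\emptyset$, which is the case treated by Krishnasamy et al. Their consistency requirement concerns only strict instances, so Definition 1 asks for more.

**Notation.** Fix a *reference matching* $\bar\kappa$ with $m_u:=\mu_{u\bar\kappa_u}>\lambda_u$ for all $u$. Under Assumption 1 we take $\bar\kappa=\kappa^*$. Define
$$\epsilon_u=m_u-\lambda_u,\qquad \Delta_{uk}=m_u-\mu_{uk},\qquad \gamma_u=\log\frac{m_u(1-\lambda_u)}{\lambda_u(1-m_u)}.$$
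Always scheduling $\bar\kappa$ gives the stationary law $\pi(q)=\prod_u(1-e^{-\gamma_u})e^{-\gamma_uq_u}$. Scheduling $\kappa$ once in state $q$ changes the total future backlog by
$$G(q,\kappa)=\sum_u\Delta_{u\kappa_u}\frac{q_u+\lambda_u}{\epsilon_u}.$$
Put $G(\kappa)=G(0,\kappa)$. When $G(\kappa)>0$ for all $\kappa\ne\bar\kappa$, define for each $e=(u,k)\notin\bar\kappa$
$$b_e=\epsilon_u\gamma_u\min_{\kappa\ni e}G(\kappa),\qquad \nu_e=\frac{8m_u(1-m_u)}{27\,b_e^2}.$$

Under Assumption 1, $G(q,\kappa)\ge G(\kappa)>0$ for every $q$ and every $\kappa\ne\kappa^*$. Our constant is
$$\Gamma=\min\Bigl\{\sum_{\kappa\ne\kappa^*}G(\kappa)x_\kappa:\ x\ge0,\quad \sum_{\kappa\ni e}x_\kappa\ge\nu_e\ \text{ for all }e\in\mathcal T\Bigr\}. \tag{2}$$
It is positive exactly when there is a tie. Finally, let $\Delta=\min_{e\notin\kappa^*}\Delta_e$ for strict instances, and $\Delta=0$ for all other instances.

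## 4 The Late Stage with Ties

### 4.1 An Asymptotic Lower Bound

**Proposition 1.** In example (1) with $s=0$, every uniformly $\alpha$-consistent policy satisfies
$$\limsup_{t\to\infty}\frac{t\,\Psi(t)}{\log^2t}\ge\frac{128(1-\alpha)^3}{9\log^23}.$$

*Proof outline.* At $s=\delta>0$, a swap is profitable in state $(q_1,0)$ once $q_1\ge1/(16\delta)$. A policy that almost never swaps therefore loses about $Te^{-b/\delta}$, where $b=(\log3)/16$.

An event that is typical at $s=0$ and involves only $n$ swaps has probability at least about $e^{-2n\delta^2}$ at $s=\delta$. To leading order, consistency thus requires
$$2n\delta^2+b/\delta\ge(1-\alpha)\log T.$$
The most demanding $\delta$ gives $n\ge2(1-\alpha)^3\log^3T/(27b^2)$, and each swap costs at least $1/4$. $\square$

The proposition is a special case of the following theorem, proved in Section 8.

**Theorem 2.** Let $\theta$ satisfy Assumption 1, with $\mathcal T\ne\emptyset$, and let $\alpha\in(0,1)$.

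(a) Every policy that is $\alpha$-consistent on $\Theta$ has $R_\theta(T)/\log T\to\infty$. In particular, $\limsup_t t\Psi(t)=\infty$.

(b) Every uniformly $\alpha$-consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R_\theta(T)}{\log^3T}\ge(1-\alpha)^3\Gamma,\qquad \limsup_{t\to\infty}\frac{t\,\Psi(t)}{\log^2t}\ge3(1-\alpha)^3\Gamma.$$

The proof uses consistency only on instances obtained from $\theta$ by slightly raising one tied link.

### 4.2 Attaining the Bound

The algorithm works in epochs. Epoch $j\ge1$ consists of the slots $2^j\le t<2^{j+1}$, and slot 1 is scheduled arbitrarily. For $t$ in epoch $j$, let $\hat\lambda(t)$ and $\hat\mu(t)$ be the empirical means before slot $t$, and set
$$r_e(t)=\sqrt{\frac{10j}{T_e(t)}},\quad r_0(t)=\sqrt{\frac{10j}{t-1}},\quad w(t)=3(1-\alpha)^3\frac{\log^2t}{t},\quad y_j=(1-\alpha)\log2^j.$$
An unused link has estimate $1/2$ and infinite radius.

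**Algorithm 1.** Steps 1–3 are performed at the first slot of epoch $j$, and step 4 in every slot.

1. *Classify.* Let $\hat\kappa$ maximize $\sum_u\hat\mu_{u\kappa_u}$. Hats denote the quantities of Section 3.2 computed from $(\hat\lambda,\hat\mu)$ with reference $\hat\kappa$. Put
$$\underline\Delta=\min_{(u,k)\notin\hat\kappa}\bigl(\hat\Delta_{uk}-r_{uk}-r_{u\hat\kappa_u}\bigr)^+.$$
The epoch is *certified* if $\underline\Delta>0$. If not, it is *tentative* when all of the following hold, and *dynamic* otherwise.
   - (i) All estimates lie in $(0,1)$, all $\hat\epsilon_u>0$, and $\hat G(\kappa)>0$ for $\kappa\ne\hat\kappa$.
   - (ii) $\sum_u\hat\Delta_{u\kappa_u}\ge j^{-1/8}$ for $\kappa\ne\hat\kappa$.
   - (iii) $\hat\Delta_{uk}+r_{uk}+r_{u\hat\kappa_u}\ge0$ for every link.

2. *Audit, if tentative.* Put $\hat{\mathcal T}=\{e\notin\hat\kappa:\hat\Delta_e\le j^{-1/8}\}$. Let $\hat x$ solve the hatted version of (2), with $j^{-1/8}\|x\|_2^2$ added to the objective. The audit is passed if:
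   - (A1) $T_e\ge j^4$ for all $e\in\hat\kappa$;
   - (A2) $T_e\ge(1+j^{-1/10})\hat\nu_ey_j^3$ for all $e\in\hat{\mathcal T}$;
   - (A3) $\hat\Delta_e\ge-j^{-5/4}$ for all $e\in\hat{\mathcal T}$.

3. *Set the exploration rate.* A dynamic epoch or a failed audit raises an *alarm*, and then $a_j=j^4$. Otherwise $a_j=\min\{j,\,5000K/\underline\Delta^2\}$.

4. *Schedule.* With probability $\min\{1,a_j2^{-j}\}$, *explore* by choosing a uniformly random matching. Otherwise act as follows.
   - In a certified epoch, schedule $\hat\kappa$.
   - In a tentative epoch with $Q(t-1)=0$, *probe* by scheduling each $\kappa\ne\hat\kappa$ with probability
   $$\min\Bigl\{(1+j^{-1/20})\frac{\hat x_\kappa w(t)}{\hat\pi(0)},\ j^32^{-j},\ \frac1{|\mathcal M|}\Bigr\}.$$
   In all other tentative slots, schedule $\hat\kappa$.
   - In a dynamic epoch, use the distribution on matchings with the largest empirical slack until the system is first empty. Whenever $Q(t-1)=0$, recompute $\tilde\theta=(\hat\lambda(t)-r_0(t),\hat\mu(t)+r(t))$, and follow its greedy rule from Lemma 7(b). Any rule may be used if $\tilde\theta\notin\Theta$.

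The probes collect the samples that Theorem 2 demands, in the state where they are cheapest. The audit may overlook a slightly better link, but only with a probability small enough to offset the resulting loss.

**Theorem 3.** Let $\alpha\in(1/2,1)$.

(a) Algorithm 1 is uniformly $\alpha$-consistent.

(b) If $\theta$ satisfies Assumption 1 and $\mathcal T\ne\emptyset$, then
$$\Psi(t)=\bigl(3(1-\alpha)^3\Gamma+o(1)\bigr)\frac{\log^2t}{t}.$$

(c) If $\theta$ satisfies Assumption 1 and is strict, then for every $u$,
$$\limsup_{t\to\infty}t\Psi_u(t)\le\frac{14000K}{\Delta^2\epsilon_u^2}.$$

Thus both bounds in Theorem 2(b) are attained when $\alpha>1/2$. Part (c) matches the $1/t$ order of the lower bound of Krishnasamy et al. The proof is in Section 7.

**Remark 1.** In example (1) with $s=0$, all the regret falls on queue 2, which has no tie. If both arrival probabilities are changed to $1/2-\epsilon$, then $\Gamma\sim1/(27\epsilon^3)$ as $\epsilon\to0$. The corresponding factor in the upper bound of Krishnasamy et al. for strict instances is $\epsilon^{-2}$.

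## 5 Nearly Tied Links

For a tied link $e=(u,k)$ of $\theta$, let $\theta^s$ be the instance in which $\mu_e$ is replaced by $m_u+s$.

**Theorem 4.** Let $\theta$ satisfy Assumption 1, let $e=(u,k)\in\mathcal T$, and fix a uniformly $\alpha$-consistent policy. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and all $d\in[0,m_u/2]$,
$$R_{\theta^{-d}}(T)\ge c\,\log T\cdot\min\{\log T,\,1/d\}^2.$$

Example (1) with $s=-d<0$ is strict, with $\Delta=d$. The swap is worse than the diagonal by at least $1/4$ in total service rate, however small $d$ is. Nevertheless, cumulative regret is at least $c\log^3T$ throughout $T_0\le T\le e^{1/d}$.

## 6 Discussion and Conclusion

For uniformly $\alpha$-consistent policies with $\alpha>1/2$, an instance with a unique optimal matching has one of two late-stage rates. It is $1/t$ without ties and $\log^2t/t$ with them. The second rate arises because an arbitrarily small advantage in service matters at a sufficiently long queue.

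The lower bounds depend on two features of the setting. The policy must also learn on nearby instances that have no optimal matching, and it must schedule before seeing the current arrivals. The bounds do not apply to a scheduler that is promised an optimal matching.

Algorithm 1 serves to establish sharpness, and we make no claim about its computational cost or short-horizon performance. We also leave open the best constant on strict instances.

## 7 Proof of the Upper Bound

### 7.1 Preliminaries

Fix a compact $\mathcal K\subset\Theta$ with minimum slack $\epsilon_0$. Positive constants $c,C$ may change from line to line. They, and the meaning of "large", depend only on $\mathcal K$ and $\alpha$. Let $P_\kappa$ be the one-slot transition operator under $\kappa$, and let $\mathbf 1_u$ be a unit vector.

We use two standard Chernoff bounds, both consequences of the exponential supermartingale inequality.

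- **(C1)** For running means $\bar X_i$ of i.i.d. $\mathrm{Ber}(p)$ variables and $x<p$, we have $\mathbb P[\exists i\ge n:\bar X_i\le x]\le e^{-n\mathrm{KL}(x,p)}$. The upper tail is symmetric.
- **(C2)** Let $N$ be a sum of adapted indicators and $\Lambda$ the sum of their conditional probabilities. Then $\mathbb P[N\le(1-\eta)n,\ \Lambda\ge n]\le e^{-\eta^2n/2}$.

Following Krishnasamy et al., we may generate all services offered to queue $u$ in a slot by thresholding one uniform variable. This preserves the law of the observations. Under Assumption 1 it gives $Q\ge Q^*$, and hence
$$\mathbb P[Q(t)\ne Q^*(t)]\le\Psi(t). \tag{3}$$

Take a reference matching with all $\epsilon_u\ge\epsilon_0/2$, and let $\bar Q$ be the process that always uses it. Starting from $\bar Q_u(0)=q$, let $f_{u,n}(q)=\mathbb E\bar Q_u(n)$, and let $\chi_u(n,q)$ be the probability that $\bar Q_u$ is positive at all of the times $0,\dots,n$. Put
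$$\psi_u(n,q)=\lambda_u\chi_u(n,q+1)+(1-\lambda_u)\chi_u(n,q).$$

**Lemma 5.**

(a) For any policy and $0\le t_1<t$,
$$\mathbb EQ_u(t)-\mathbb Ef_{u,t-t_1}(Q_u(t_1))=\sum_{s=t_1+1}^t\mathbb E\bigl[\Delta_{u\kappa_u(s)}\,\psi_u(t-s,Q_u(s-1))\bigr]. \tag{4}$$
The function $\psi_u$ is nondecreasing in $q$, with $\psi_u(0,q)\ge\lambda_u$ and $\sum_{n\ge0}\psi_u(n,q)=(q+\lambda_u)/\epsilon_u$.

(b) We have $\chi_u(n,q)\le e^{\gamma_uq/2-cn}$. From any state $q$, the law of $\bar Q(n)$ is within $Ce^{-cn}\sum_ue^{\gamma_uq_u/2}$ of $\pi$ in total variation. From the empty state it is stochastically below $\pi$, and functions $F,F'$ with values in $[0,M]$ satisfy
$$|\mathrm{Cov}(F(\bar Q(s)),F'(\bar Q(t)))|\le CM^2e^{-c|t-s|}.$$

(c) With $\bar h(q)=\sum_uq_u(q_u+1)/(2\epsilon_u)$ and $\bar g=\mathbb E_\pi|Q|=\sum_u\lambda_u(1-m_u)/\epsilon_u$,
$$|q|+P_\kappa\bar h(q)-\bar h(q)=\bar g+G(q,\kappa). \tag{5}$$

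*Proof.* Coupled copies of $\bar Q_u$ merge when the larger one reaches zero. Hence $f_{u,n}(q)-f_{u,n}((q-1)^+)=\chi_u(n,q)$. It follows that $\mathbb Ef_{u,n}((q+A-S)^+)$ is affine in the service probability, with slope $-\psi_u(n,q)$. Telescoping $f_{u,t-s}(Q_u(s))$ gives (4). Wald's identity gives $\sum_n\chi_u(n,q)=q/\epsilon_u$, and the rest of (a) follows.

For (b), under the reference matching,
$$\mathbb Ee^{\gamma_u(A-S)/2}=1-\bigl(\sqrt{m_u(1-\lambda_u)}-\sqrt{\lambda_u(1-m_u)}\bigr)^2\le e^{-c}.$$
This bounds $\chi_u$. The other claims follow by coupling with a stationary copy, since $\mathbb E_\pi e^{\gamma_uQ_u/2}\le C$.

For (c), the drift of the $u$th term of $\bar h$ at service probability $m$ is $[\lambda_u(1-m)(q_u+1)-m(1-\lambda_u)q_u]/\epsilon_u$. Substitute $m=m_u-\Delta_{u\kappa_u}$. $\square$

**Lemma 6.** Let $f(0)=0$, and suppose $q_u/B\le f(q)-f(q-\mathbf 1_u)\le B|q|$ whenever $q_u\ge1$. Suppose that before a stopping time $\sigma$, the conditional drift of $f$ at every nonzero state $q$ is at most $B-|q|/2$. Let $\tau=\min\{t\ge1:Q(t)=0\}$. Then, with constants also depending on $B$,
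$$\mathbb P_q[\tau\wedge\sigma>n]\le Ce^{C|q|-cn}.$$

*Proof.* We have $c|q|^2\le f(q)\le C|q|^2$, so $W=\sqrt f$ has bounded increments. By concavity, its drift is at most $(B-|q|/2)/(2W(q))\le-c$ outside a set $F=\{|q|\le r\}$. For small $a,c>0$, the process $e^{aW(Q(t))+ct}$ is therefore a supermartingale until $F$ is reached or $\sigma$ occurs. That time has an exponential moment at most $e^{C|q|}$.

From $F$, consider a round consisting of $r$ slots followed by the wait to return to $F$, stopped at $\sigma$. Its length has a uniformly bounded conditional exponential moment. With conditional probability at least some $p>0$, the $r$ slots have no arrivals and only successful services, and the system empties.

For small $c'$, the conditional expectation of $e^{c'\cdot\mathrm{length}}$ on an unsuccessful round is thus at most $1-p/2$. Summing over rounds gives $\mathbb E_qe^{c'(\tau\wedge\sigma)}\le Ce^{C|q|}$. $\square$

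Call a slot *safe* if each queue's conditional service probability exceeds its arrival probability by at least $\epsilon_0/2$. In safe slots, Lemma 6 applies with $f(q)=\sum_uq_u^2/\epsilon_0$.

The next lemma describes the genie. Let $V_0(q)=|q|$ and $V_n(q)=|q|+\min_\kappa P_\kappa V_{n-1}(q)$, so that $J_\theta(T)=V_T(0)$.

**Lemma 7.** For $\theta\in\mathcal K$:

(a) $0\le V_n(q)-V_n(0)\le C|q|^2$.

(b) There are $g\in[0,C]$ and $h$ with $h(0)=0$ such that
$$g+h(q)=|q|+\min_\kappa P_\kappa h(q),\qquad q_u\le h(q)-h(q-\mathbf 1_u)\le C|q|\quad(q_u\ge1). \tag{6}$$
A rule attaining the minimum is called *greedy*.

(c) $Tg-C\sqrt T\le J_\theta(T)\le(T+1)g$. Raising service probabilities or lowering arrival probabilities cannot increase $g$.

*Proof.* (a) A system can copy the schedules that a policy would use from another initial state. Hence $V_n$ is nondecreasing in $q$. For the upper bound, use a safe distribution on matchings until the system empties, and act optimally afterward. By Lemma 6, the first part costs at most $\mathbb E[\tau(|q|+U\tau)]\le C|q|^2$ for $q\ne0$.

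(b) Let $V^\rho$ be the optimal cost with discount $\rho\in[1/2,1)$. Put $h_\rho=V^\rho-V^\rho(0)$ and $g_\rho=(1-\rho)V^\rho(0)$. Then
$$g_\rho+h_\rho(q)=|q|+\rho\min_\kappa P_\kappa h_\rho(q).$$
As in (a), $0\le h_\rho\le C|q|^2$. The equation at zero then gives $g_\rho\le C$.

If a system started at $q-\mathbf 1_u$ copies the optimal schedules from $q$, it holds one job fewer for at least $q_u$ slots. Thus $h_\rho(q)-h_\rho(q-\mathbf 1_u)\ge\sum_{t<q_u}\rho^t$.

Copying in the other direction gives
$$h_\rho(q+\mathbf 1_u)-h_\rho(q)\le\phi(q):=\mathbb E_q\sum_{t<\sigma}\rho^t.$$
Here the optimal policy is run from $q$, and $\sigma$ is the first slot that starts empty, has no arrivals, and has only successful services. We show that $\phi(q)\le C(1+|q|)$.

Take an integer $r\ge1$ with $4\sup_\rho g_\rho\le r\le C$. For $|q|>r$, let $\tau'$ be the first time that $|Q|\le|q|/2$. The optimality equation gives
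$$C|q|^2\ge h_\rho(q)\ge\frac{|q|}4\,\mathbb E_q\sum_{t<\tau'}\rho^t.$$
Summing over successive halvings, the discounted time to reach $F=\{|q|\le r\}$ is at most $C|q|$.

From $F$, a run of $r+1$ slots with no arrivals and only successes triggers $\sigma$. It has probability at least some $p>0$. So $\Phi=\max_F\phi$ satisfies $\Phi\le r+1+(1-p)(C+\Phi)$, whence $\Phi\le C$. This proves the bound on $\phi$.

Now let $\rho\uparrow1$ along a subsequence on which $g_\rho$ and every $h_\rho(q)$ converge. Each state has finitely many successors, so (6) follows.

(c) The upper bound follows by telescoping (6) under the greedy rule. For the lower bound, take $M\ge1$, and put $f=h/(1+h/M)\le M$ and $z=(1+h(q)/M)^2$. For a successor $q'$ of $q$,
$$z\bigl(f(q')-f(q)\bigr)=h(q')-h(q)-\frac{(h(q')-h(q))^2}{M+h(q')}.$$
By (6), every $\kappa$ therefore satisfies
$$z\bigl(|q|-g+P_\kappa f(q)-f(q)\bigr)\ge(z-1)(|q|-g)-\frac{C(1+|q|)^2}{M}.$$
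Since $z-1\ge2h(q)/M\ge|q|^2/(UM)$, the right side is nonnegative for large $|q|$. For the remaining states it is at least $-C/M$. Telescoping gives $J_\theta(T)\ge Tg-M-CT/M$. Take $M=\sqrt T$.

Finally, $g=\lim J_\theta(T)/T$, and $V_n$ is monotone in the rates by induction on $n$. $\square$

### 7.2 The Loss from Keeping One Matching

**Lemma 8.** Suppose the reference matching has all $\epsilon_u\ge\epsilon_0/2$ and $G(\kappa)>0$ for $\kappa\ne\bar\kappa$, and that some $\Delta_e$ is negative. Put
$$I=\min_{e:\Delta_e<0}\frac{b_e}{|\Delta_e|}.$$
Then $\bar g-g\le Ce^{-I+C\sqrt I}$.

*Proof.* Since $\bar g\le C$, we may assume that $I$ is large. Each link $e=(u,k)\in\kappa$ with $\Delta_e<0$ has $|\Delta_e|\le\epsilon_u\gamma_uG(\kappa)/I$. Therefore
$$G(q,\kappa)\ge G(\kappa)\Bigl(1-\frac{\gamma\cdot q}{I}\Bigr). \tag{7}$$

Run the greedy rule from zero. Let $\tau$ be its return time to zero, and $\sigma$ the first time that $\gamma\cdot Q>I$. By (6) and Lemma 6, $\tau$ has exponential tails. Summing (5) and (6) over the cycle gives
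$$(\bar g-g)\,\mathbb E\tau=-\mathbb E\sum_{t<\tau}G(Q(t),\kappa(t+1)).$$
Each summand is at most $C\tau$ in absolute value. By (7), all are nonnegative unless $\sigma<\tau$. Thus
$$\bar g-g\le C\,\mathbb E[\tau^2;\sigma<\tau]\le CI^4\,\mathbb P[\sigma\le I^2]+Ce^{-cI^2}. \tag{8}$$

We next show that the greedy rule gives long queues nearly their reference service. The quantity $P_\kappa h(q)$ is affine in each queue's service probability. By (6), its slope in coordinate $v$ lies between $-C(1+|q|)$ and $-q_v$. Changing one coordinate at a time, the greedy $\kappa$ satisfies
$$0\ge P_\kappa h(q)-P_{\bar\kappa}h(q)\ge\sum_v\Delta_{v\kappa_v}^+q_v-C(1+|q|)\sum_v\Delta_{v\kappa_v}^-.$$
Before $\sigma$ we have $|q|\le CI$, and always $\Delta_e^-\le C/I$. So any queue with $q_v\ge\sqrt I$ is served with probability at least $m_v-C/\sqrt I$.

Let $\tilde Q_v$ be the independent queues, started empty, with these smaller service probabilities and the same arrivals and uniform variables. Induction gives
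$$Q_v(t)\le\tilde Q_v(t)+\sqrt I+1\qquad(t\le\sigma).$$
Each $\tilde Q_v(t)$ is stochastically below a geometric variable with tail exponent $\tilde\gamma_v\ge\gamma_v(1-C/\sqrt I)$. Hence $\sum_v\tilde\gamma_v\tilde Q_v(t)$ is stochastically below a sum of $U$ independent standard exponentials. A union bound over $t\le I^2$ gives
$$\mathbb P[\sigma\le I^2]\le CI^{U+1}e^{-I+C\sqrt I}.$$
Substitute this in (8). $\square$

### 7.3 Estimates and Regeneration

**Lemma 9.** For large $j$, with probability at least $1-C2^{-6j}$, the following hold for all $j/2\le i\le j$.

- **(E1)** Throughout epoch $i$, every estimate is within its radius of the true value.
- **(E2)** At the start of epoch $i$, $\max_er_e\le\max\{\Delta/10,\,10\sqrt{K/i}\}$. If epoch $i-1$ raised an alarm, then $\max_er_e\le Ci^{-3/2}$.
- **(E3)** For every $t\in[2^{j-2},2^{j+1})$, the system is empty at some time in $(t-j^2,t]$. In particular, $|Q(t)|\le Uj^2$.

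Call this event $\mathcal E_j$. Moreover, (E1) and (E2) at the start of a large epoch $i$ imply the following.

- **(P1)** If the epoch is certified, then $\theta$ is strict and $\hat\kappa=\kappa^*$. Otherwise all radii are at most $Ci^{-1/2}$.
- **(P2)** If it is tentative, then $\hat\kappa$ is the unique maximizer $\bar\kappa$ of $\sum_u\mu_{u\kappa_u}$. With this reference,
$$\Delta_e\ge-Ci^{-1/2},\quad \epsilon_u\ge\tfrac34\epsilon_0,\quad G(\kappa)\ge ci^{-1/8}\ \ (\kappa\ne\bar\kappa),\quad \hat\nu_e/\nu_e=1+O(i^{-3/8}).$$

*Proof.* By Hoeffding's inequality and a union bound over sample sizes, (E1) fails in epoch $i$ with probability at most $C2^ie^{-20i}\le C2^{-27i}$. When it holds,
$$\Delta-4\max_er_e\le\underline\Delta\le\Delta. \tag{9}$$

Suppose (E1) holds in the epochs $l\in[i/2,i)$. Then $a_l\ge a:=\min\{i/2,5000K/\Delta^2\}$ in each of them. A uniform matching contains a given link with probability $1/K$, so that link's conditional exploration probabilities sum to at least $0.4\,ia/K$.

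By (C2), $T_e\ge ia/(5K)$ except with probability $e^{-250i}$. This gives the first part of (E2). The second follows from (C2) applied to the alarm epoch. Summing over epochs, (E1) or (E2) fails with probability at most $C2^{-27j/4}$.

Property (P1) follows from (9) and (E2). For (P2), condition (ii) survives estimation errors of order $i^{-1/2}$. So $\hat\kappa=\bar\kappa$, and $\sum_u\Delta_{u\kappa_u}\ge i^{-1/8}/2$ for $\kappa\ne\bar\kappa$. Condition (iii) gives the bound on $\Delta_e$. Since $\max_k\mu_{uk}\ge\lambda_u+\epsilon_0$, the bounds on $\epsilon_u$ and $G$ follow. Finally, $|\hat G-G|\le Ci^{-1/2}$ gives the bound on $\hat\nu_e$.

For (E3), start at epoch $\lceil j/2\rceil$ and stop at the first violation of (E1) or (E2). Call a slot *optimistic* if it lies in a dynamic epoch after the system has first been empty in that epoch. By (P1) and (P2), every other slot that starts nonempty is safe.

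In an optimistic slot of epoch $i$, $\tilde\theta$ lies in a fixed compact neighborhood of $\mathcal K$ in $\Theta$, and $\tilde g\le g$ by Lemma 7(c). By (6), the conditional drift of $\tilde h$ at state $q$ is at most
$$g-|q|+C(1+|q|)\Bigl(r_0+\mathbb E\Bigl[\sum_{e\in\kappa(t)}r_e\Bigm|\text{past}\Bigr]+i^42^{-i}\Bigr), \tag{10}$$
where the radii are those used to form $\tilde\theta$. This is at most $C-|q|/2$.

Each cycle between empty states consists of an optimistic stretch using a single $\tilde h$, followed by a stretch whose nonempty slots are safe. Either stretch may be absent.

By Lemma 6, the first stretch exceeds $\eta n$ slots with probability at most $Ce^{-c\eta n}$. Otherwise the second starts with at most $U\eta n$ jobs. For small $\eta$, a second application shows that the stopped cycle exceeds $n$ slots with probability at most $Ce^{-cn}$.

The initial backlog is at most $C2^{j/2}$, and all slots are safe until it clears. It clears within $2^{j-3}$ slots except with probability $Ce^{-c2^j}$. A union bound over the later cycles, with $n=j^2-1$, proves (E3). $\square$

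### 7.4 Proof of Theorem 3(a)

We show that the expected sum of $|Q(t-1)|-g$, over any initial portion of a large epoch $j$, is at most $C2^{\alpha j}$. Summing over epochs and using Lemma 7(c) then proves the claim. Since $|Q(t)|\le Ut$, failure of $\mathcal E_j$ contributes only $O(1)$.

**Dynamic epochs.** On $\mathcal E_j$, the slots before the first empty state cost at most $Cj^4$. From there, telescope (10), stopping at the first violation of (E1)–(E3). The potential $\tilde h(Q)$ starts at zero and is nonnegative. Changing $\tilde h$ has no effect on it, because changes occur only at $Q=0$.

Each radius is at most $j^2$ slots old. The $n$th use of a link is therefore charged a radius of at most
$$\min\Bigl\{1,\sqrt{10j/(n-j^2-1)^+}\Bigr\}.$$
Summing these and using $|Q|\le Uj^2$ bounds the contribution by $Cj^32^{j/2}\le C2^{\alpha j}$.

**Other epochs.** Let $\mathcal H$ be the event that epoch $j$ is not dynamic and that no condition of $\mathcal E_j$ has been violated by its start. Assume $\mathbb P[\mathcal H]>0$. On $\mathcal H$, $\hat\kappa$ equals the deterministic maximizer $\bar\kappa$ of $\sum_u\mu_{u\kappa_u}$.

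The epoch has $O(j^4)$ explorations and probes in expectation. By (5) and (E3), its contribution is at most
$$Cj^6+2^j(\bar g-g)\,\mathbb P[\mathcal H].$$
Since $2^je^{-y_j}=2^{\alpha j}$, it remains to prove
$$(\bar g-g)\,\mathbb P[\mathcal H]\le Ce^{-y_j}. \tag{11}$$

If $\bar\kappa$ is optimal, then $\bar g=g$. Otherwise $\theta$ has no optimal matching. On $\mathcal H$, neither epoch $j-1$ nor epoch $j$ is then certified, so (P2) and Lemma 8 apply. That lemma gives (11) if $I\ge2y_j$.

Suppose $I<2y_j$, and let $e=(u,k)$ attain $I$. Put $\delta=|\Delta_e|=b_e/I$. By (P2),
$$cj^{-9/8}\le\delta\le Cj^{-1/2}.$$
An alarm in epoch $j-1$ would give $\delta\le Cj^{-3/2}$ on $\mathcal H$, by (E2) and (iii). So on $\mathcal H$, epoch $j-1$ was tentative and passed its audit, with $e\in\hat{\mathcal T}$.

At that audit, (A1) and (A3) give
$$\hat\mu_e\le m_u+Cj^{-5/4}\le\mu_e-(1-Cj^{-1/8})\delta.$$
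Condition (A2) gives $T_e\ge(1+j^{-1/10})(1-Cj^{-3/8})\nu_ey_j^3$. Apply (C1), using $\mathrm{KL}(p,p')=\int_p^{p'}\frac{x-p}{x(1-x)}\,dx$ and the identity
$$\frac{\nu_e\delta^2}{2m_u(1-m_u)}=\frac4{27I^2}.$$
For large $j$ this yields
$$\mathbb P[\mathcal H]\le\exp\Bigl(-\bigl(1+\tfrac12j^{-1/10}\bigr)\frac{4y_j^3}{27I^2}\Bigr).$$
By the arithmetic–geometric mean inequality,
$$\frac I2+\frac I2+\bigl(1+\tfrac12j^{-1/10}\bigr)\frac{4y_j^3}{27I^2}\ge\bigl(1+\tfrac12j^{-1/10}\bigr)^{1/3}y_j\ge y_j+cj^{9/10}.$$
The last term absorbs the error $C\sqrt I\le C\sqrt j$ in Lemma 8. This proves (11). $\square$

### 7.5 Proof of Theorem 3(b) and (c)

Fix $\theta$ satisfying Assumption 1, and allow constants to depend on it. Let $t$ lie in a large epoch $j$. On $\mathcal E_j$, the epochs $i\in[j/2,j]$ behave as follows.

- If $\theta$ is strict, they are certified, with $\underline\Delta\ge0.6\Delta$ and hence $a_i\le14000K/\Delta^2$.
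- If $\theta$ has a tie, they are tentative, with $\hat\kappa=\kappa^*$ and $\hat{\mathcal T}=\mathcal T$. All plug-in quantities have errors $O(i^{-1/2})$.

Apply (4) with $t_1=t-j^3$. Under the monotone coupling,
$$0\le f_{u,j^3}(Q_u(t_1))-f_{u,j^3}(Q_u^*(t_1))\le Q_u(t_1)\,\chi_u(j^3,Q_u(t_1)).$$
By (E3) and Lemma 5(b), the right side has expectation $O(t^{-2})$. Thus
$$\Psi_u(t)=\sum_{s=t_1+1}^t\mathbb E\bigl[\Delta_{u\kappa_u(s)}\psi_u(t-s,Q_u(s-1))\bigr]+O(t^{-2}). \tag{12}$$
Each of these slots deviates from $\kappa^*$ with probability at most $Cj^4/t$. With (3), this gives the preliminary bound
$$\mathbb P[Q(t)\ne Q^*(t)]\le\Psi(t)\le Cj^7/t. \tag{13}$$
We now separate the contributions to (12).

**Exploration without an alarm.** Suppose that on $\mathcal E_j$, epochs $j-1$ and $j$ have $a_i\le a$ whenever they raise no alarm. Their exploration probability is then at most $4a/t$. By (13) and Lemma 5, the contribution is at most
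$$\frac{4a}{t}\Bigl(\frac{\mathbb E_\pi Q_u+\lambda_u}{\epsilon_u}+o(1)\Bigr)=\frac{4a}{t}\Bigl(\frac{\lambda_u(1-\lambda_u)}{\epsilon_u^2}+o(1)\Bigr).$$
This proves (c). From now on there is a tie. Taking $a=j$, this contribution is $O(\log t/t)$.

**Probes.** Let $x^*$ be the solution of (2) with least Euclidean norm. On $\mathcal E_j$, with $\eta=Cj^{-1/2}$, the vector $(1+\eta)x^*$ is feasible for the hatted program and $(1+\eta)\hat x$ is feasible for (2). Hence
$$\hat G\cdot\hat x\ge\Gamma-C\eta,\qquad \hat G\cdot\hat x+j^{-1/8}\|\hat x\|_2^2\le\Gamma+j^{-1/8}\|x^*\|_2^2+C\eta.$$
Every limit point of $\hat x$ is therefore a solution of (2) with norm at most $\|x^*\|_2$. So $\hat x\to x^*$ uniformly on these events.

By (13), $\mathbb P[Q(s-1)=0]\to\pi(0)$. Each slot in (12) therefore probes $\kappa$ with probability $(x_\kappa^*+o(1))w(t)$. Summed over queues, the probes contribute
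$$w(t)\sum_{\kappa\ne\kappa^*}(x_\kappa^*+o(1))\sum_u\Delta_{u\kappa_u}\sum_{n<j^3}\psi_u(n,0)=(\Gamma+o(1))\,w(t).$$

**Exploration after an alarm.** It suffices to show that the audit of epoch $j$ fails with probability $O(e^{-c\sqrt j})$. The contribution is then $O(j^7e^{-c\sqrt j}/t)$.

For (A1), use (C2): on $\mathcal E_j$, each slot of epoch $j-1$ schedules $\kappa^*$ with conditional probability at least $1/2$.

For (A2), put $t_0=2^{\lceil\sqrt j\rceil}$. The events $\mathcal E_i$, for $\sqrt j\le i\le j$, all hold except with probability $O(e^{-c\sqrt j})$. On them, a slot $s\in[t_0,2^j)$ that starts empty uses a given $e\in\mathcal T$ with conditional probability at least
$$\bigl(1+\tfrac12j^{-1/20}\bigr)\nu_e\,w(s)/\pi(0).$$

Let $Z=\sum_{t_0\le s<2^j}w(s)\mathbf 1\{Q(s-1)=0\}$, and define $Z^*$ likewise from $Q^*$. By (13) and Lemma 5(b),
$$\mathbb E|Z-Z^*|+\mathrm{Var}\,Z^*\le Ct_0^{-1/2},\qquad \mathbb EZ^*\ge\pi(0)y_j^3-Cj^{3/2}.$$
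Except with probability $O(e^{-c\sqrt j})$, the conditional probabilities of using $e$ thus sum to at least $(1+j^{-1/20}/3)\nu_ey_j^3$. By (C2), $T_e\ge(1+j^{-1/20}/4)\nu_ey_j^3$ outside a further event of probability $e^{-cj^2}$. This implies (A2) for large $j$.

Given (A1), (A2) and $\mathcal E_j$, failure of (A3) requires a running mean of at least $cj^3$ samples to exceed its expectation by $j^{-5/4}/2$. By (C1), this has probability $O(e^{-c\sqrt j})$.

Adding the three contributions proves (b). $\square$

## 8 Proof of the Lower Bounds

Fix $\theta$ satisfying Assumption 1 and a tied link $e=(u,k)$. Put $\delta_0=(1-m_u)/2$ and
$$\mathcal K=\{\theta^s:-m_u/2\le s\le\delta_0\}.$$
This is a compact subset of $\Theta$. The process $Q^*$ that always uses $\kappa^*$ has the same law throughout $\mathcal K$. The symbols $G$ and $b_e$ refer to $\theta$. Write $L=\log T$ and $\ell=\lceil L^2\rceil$.

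**Lemma 10.** Let $0<\delta\le\delta_0$ with $b_e/\delta\le L$. For large $T$, the regret $R^\circ$ of always scheduling $\kappa^*$ in $\theta^\delta$ satisfies
$$R^\circ\ge c\,Te^{-b_e/\delta}/L^3.$$

*Proof.* Let $\kappa^e$ minimize $G$ among the matchings containing $e$. Put $N=\lceil\epsilon_uG(\kappa^e)/\delta\rceil\le CL$ and $z=N\mathbf 1_u$. Then $\pi(z)\ge ce^{-b_e/\delta}\ge c/T$. In $\theta^\delta$, the cost of using $\kappa^e$ once at $z$ is
$$G(\kappa^e)-\delta\,\frac{N+\lambda_u}{\epsilon_u}\le-\frac{\delta\lambda_u}{\epsilon_u}\le-\frac cL. \tag{14}$$

Consider the policy that uses $\kappa^e$ in slot $s$ when $s\le T/2$, $\ell$ divides $s$, and $Q(s-1)=z$. Otherwise it uses $\kappa^*$.

At the $i$th such opportunity, the state's law is within $Cie^{-c\ell}$ of $\pi$. This follows by induction from Lemma 5(b), since one slot moves each queue by at most one and the next $\ell-1$ slots use $\kappa^*$. Each opportunity therefore finds the state $z$ with probability at least $\pi(z)/2$.

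Sum (4), with $t_1=0$, over all queues and all $t\le T$. Each use of $\kappa^e$ contributes the left side of (14), up to a truncation error $O(e^{CL-cT})$. There are $\lfloor T/(2\ell)\rfloor$ opportunities, so this policy improves on $\kappa^*$ by the stated amount. $\square$

**Lemma 11.** Fix $B,\beta,\eta>0$. Let $d\in[0,m_u/2]$ and $\delta\in(0,\delta_0]$, and suppose
$$\frac{b_e}\delta\le(1-\alpha-\beta-\eta)L,\qquad R_{\theta^\delta}(T)\le BT^\alpha,\qquad R_{\theta^{-d}}(T)\le L^4.$$
Then, uniformly over $d$, $\delta$ and the policy,
$$\mathbb P_{\theta^{-d}}\Bigl[T_e(T+1)\le\frac{\beta L}{\mathrm{KL}(m_u-d,\,m_u+\delta)}\Bigr]\to0\qquad(T\to\infty).$$

*Proof.* **Step 1: regret as a nonnegative statistic.** Let $V_n$ and $P_\kappa$ belong to $\theta^\delta$, and define
$$D_t(q,\kappa)=P_\kappa V_{T-t}(q)-\min_{\kappa'}P_{\kappa'}V_{T-t}(q),\qquad Y=\sum_{t=1}^TD_t(Q(t-1),\kappa(t)).$$
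The variable $Y$ is a function of the observed history. By Lemma 7(a), $0\le D_t(q,\kappa)\le C(1+|q|)^2$. Telescoping the recursion for $V_n$ shows that every policy has
$$R_{\theta^\delta}(T)=\mathbb E_{\theta^\delta}Y. \tag{15}$$

**Step 2: the statistic is large under $\theta^{-d}$.** Put
$$Y^*=\sum_{t=1}^TD_t(Q^*(t-1),\kappa^*)\,\mathbf 1\{|Q^*(t-1)|\le L^2\}.$$
Its summands lie in $[0,M]$ with $M=CL^4$. By (15) for the constant policy and the geometric tails of $Q^*$, we have $\mathbb EY^*=R^\circ-o(1)$. Lemma 10 gives
$$R^\circ\ge cT^{\alpha+\beta+\eta}/L^3. \tag{16}$$

Separate pairs of summands according to whether they are at most $\ell$ slots apart. Lemma 5(b) then gives
$$\mathrm{Var}\,Y^*\le(2\ell+1)M\,\mathbb EY^*+CT^2M^2e^{-c\ell}.$$
Thus $Y^*\ge R^\circ/2$ with probability $1-o(1)$.

Under $\theta^{-d}$, couple the policy's queues with $Q^*$. Let $H$ count the slots $t\le T$ with $Q(t-1)\ne Q^*(t-1)$ or $\kappa(t)\ne\kappa^*$. Then $Y\ge Y^*-MH$.

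Every matching other than $\kappa^*$ contains a link whose gap is at least a positive constant independent of $d$. The term $s=t$ in (4) therefore gives
$$\Psi(t)\ge c\,\mathbb P[\kappa(t)\ne\kappa^*]. \tag{17}$$
With (3), this yields $\mathbb EH\le CR_{\theta^{-d}}(T)\le CL^4$. By Markov's inequality and (16),
$$\mathbb P_{\theta^{-d}}[Y\ge R^\circ/4]\to1. \tag{18}$$

**Step 3: change of measure.** Write $k_0=\mathrm{KL}(m_u-d,m_u+\delta)$ and $n=\beta L/k_0$. Let $\Lambda_t$ be the log-likelihood ratio of $\theta^{-d}$ to $\theta^\delta$ for the history through slot $t$. Only observations of link $e$ contribute to it.

Under $\theta^{-d}$, the process $\Lambda_t-k_0T_e(t+1)$ is a martingale. Each use of $e$ adds conditional variance at most $C(d+\delta)^2\le Ck_0$. Stopped after $\lfloor n\rfloor$ uses, it has variance at most $C\beta L$. Chebyshev's inequality gives
$$\mathbb P_{\theta^{-d}}\bigl[T_e(T+1)\le n,\ \Lambda_T>\beta L+L^{2/3}\bigr]\to0.$$
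Combining this with (15) and (18), and using $Y\ge0$,
$$BT^\alpha\ge\mathbb E_{\theta^{-d}}[Ye^{-\Lambda_T}]\ge\frac{R^\circ}4\,T^{-\beta}e^{-L^{2/3}}\Bigl(\mathbb P_{\theta^{-d}}[T_e(T+1)\le n]-o(1)\Bigr).$$
By (16), the coefficient on the right is at least $T^{\alpha+\eta-o(1)}$. The probability must therefore tend to zero. $\square$

*Proof of Theorem 2.* (a) Fix $\delta\in(0,\delta_0]$, and apply Lemma 11 with $d=0$ and $\beta=\eta=(1-\alpha)/3$. For large $T$, either $R_\theta(T)>L^4$ or, by (17),
$$R_\theta(T)\ge c\,\mathbb ET_e(T+1)\ge\frac{c\beta L}{2\,\mathrm{KL}(m_u,m_u+\delta)}.$$
The constant $c$ does not depend on $\delta$. Letting $\delta\downarrow0$ gives $R_\theta(T)/L\to\infty$.

(b) Fix $\zeta\in(0,1)$. For each tied link $e=(u,k)$, apply Lemma 11 with
$$d=0,\qquad \delta=\frac{3b_e}{2(1-\alpha)L},\qquad \beta=\frac{(1-\zeta)(1-\alpha)}3,\qquad \eta=\frac{\zeta(1-\alpha)}3.$$
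Uniform consistency supplies $B$. We have $\mathrm{KL}(m_u,m_u+\delta)\sim\delta^2/(2m_u(1-m_u))$. So either $R_\theta(T)>L^4$, or
$$\mathbb ET_e(T+1)\ge(1-\zeta-o(1))(1-\alpha)^3\nu_eL^3\qquad\text{for all }e\in\mathcal T. \tag{19}$$

Let $N_\kappa$ count the uses of $\kappa$ in the first $T$ slots. Sum (4), with $t_1=0$, up to time $2T$, and use $\psi_u(n,q)\ge\psi_u(n,0)$. This gives
$$R_\theta(2T)\ge(1-o(1))\sum_{\kappa\ne\kappa^*}G(\kappa)\,\mathbb EN_\kappa.$$
Since $T_e(T+1)=\sum_{\kappa\ni e}N_\kappa$, (19) and (2) bound the right side below by $(1-\zeta-o(1))(1-\alpha)^3\Gamma L^3$. The function $R_\theta$ is nondecreasing and $\zeta$ is arbitrary, so the cumulative bound follows.

In both parts, the statement about $\Psi$ follows from $R_\theta(T)=\sum_{t\le T}\Psi(t)$, because $\sum_{t\le T}1/t\sim L$ and $\sum_{t\le T}\log^2t/t\sim L^3/3$. $\square$

*Proof of Theorem 4.* Apply Lemma 11 with $\delta=3b_e/((1-\alpha)L)$ and $\beta=\eta=(1-\alpha)/3$. Its conclusion is uniform in $d$. For $T\ge T_0$, either $R_{\theta^{-d}}(T)>L^4$, or (17) gives
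$$R_{\theta^{-d}}(T)\ge\frac{cL}{\mathrm{KL}(m_u-d,m_u+\delta)}\ge\frac{c'L}{(d+\delta)^2}\ge c''L\min\{L,1/d\}^2.\qquad\square$$
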